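\documentclass{article}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[ruled,vlined]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\paragraph{Proof}}{\hfill$\square$\medskip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\poly}{\mathrm{poly}}

\begin{document}

\title{Learning Halfspaces from Corrupted Satisfying Assignments}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
De, Diakonikolas and Servedio showed that the uniform distribution over the satisfying assignments of a halfspace can be learned in polynomial time. We show that this remains true, with nearly optimal error, when an adversary replaces an $\eta$ fraction of the examples. Our algorithm runs in time $\poly(n,1/\eta)$, makes no queries, and has variation distance and excess log loss $\eta\log^{O(1)}(n/\eta)$. The halfspace may have arbitrary weights and an exponentially small fraction of satisfying assignments. The result holds for every distribution proportional to $e^{-g(\langle w,x\rangle)}$ with an unknown convex monotone $g$. The same method learns monotone single-index models from adversarially labelled examples, under an arbitrary product distribution, with error $\eta\log^{O(1)}(1/\eta)$.
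\end{abstract}

\section{Introduction}
In \emph{Learning from Satisfying Assignments} \cite{DDS,CDS}, a learner receives uniformly random satisfying assignments of an unknown Boolean function $f$ and must approximate their distribution $U_f$ in variation distance. The error is measured relative to $|f^{-1}(1)|$, which may be an exponentially small part of the cube. The central positive result, due to De, Diakonikolas and Servedio \cite{DDS}, is a polynomial-time algorithm for halfspaces. Pal and Pokhriyal \cite{PP} proposed to treat the problem as minimization of the log loss over models described by a convex function $g(\langle w,x\rangle)$. They left open how such models relate to threshold functions. Both works assume that the data come exactly from the model.

One of the main reasons to minimize risk is to do without that assumption, and in this paper we remove it. Consider the distributions on $\{0,1\}^n$ of the form
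\begin{equation}\label{model}
p(x)\propto e^{-g(\langle w,x\rangle)},\qquad g:\mathbb{R}\to\mathbb{R}\cup\{+\infty\}\text{ convex and monotone}.
\end{equation}
Both $w$ and $g$ are unknown, and no norm or Lipschitz bound is imposed. If $g$ takes only the values $0$ and $+\infty$, then $p=U_f$ for a halfspace $f$. Our main result, Theorem \ref{main}, learns $p$ in time $\poly(n,1/\eta)$ to error $\eta\log^{O(1)}(n/\eta)$, from a sample in which an $\eta$ fraction of the points have been replaced by an adversary. An error of order $\eta$ is unavoidable. As far as we know, the only noise rates previously known to be tolerable for this problem were inverse polynomial in $n$. We also obtain two companion results. Without noise, every monotone $g$ can be learned, convex or not (Theorem \ref{clean}). With adversarially labelled examples, the error is independent of $n$ under every product distribution (Theorem \ref{labels}).

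The closest earlier work is on labelled examples. Polynomial regression learns halfspaces agnostically under product distributions in time $n^{\poly(1/\epsilon)}$ \cite{KKMS,BOW}. For the uniform distribution, a fully polynomial algorithm with error $\eta^{\Omega(1)}$ was given in \cite{CKSV}, and near-optimal error was recently obtained in \cite{NearOpt}. The novelty of Theorem \ref{labels} therefore lies in allowing arbitrary product distributions and arbitrary monotone links. Robust algorithms for single-index models were known under norm bounds \cite{GGKS} or Gaussian marginals \cite{WZDD}. All these guarantees are additive, so they say nothing about $U_f$ when $f$ is sparse. Gaussians truncated to a halfspace are treated in \cite{LMZ,LSSW}, in the latter also robustly. The cube has an additional difficulty. A halfspace may accept when $\sum x_i<k$, reject when $\sum x_i>k$, and break ties by a second, arbitrary halfspace. For $k\le n/3$ the ties can carry a constant fraction of $U_f$. So we cannot count on anti-concentration, and an accurate estimate of $w$ need not determine $U_f$.

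We do not estimate $w$. We join blocks of variables along a random binary tree, and at each node we merge partial assignments whose estimated likelihoods are nearly equal. Merging is safe because the restrictions of a halfspace are nested. This observation is behind the monotone branching programs of \cite{MZ,GKM}, and \cite{GKM} used it to learn with membership queries. Adding up the errors made at all the nodes would lose a factor $\poly(n)$. Our main technical point is that on a random tree they add essentially in quadrature. We estimate the likelihoods by a version of the filter of \cite{DKKLMS}, and we improve the estimates by feeding each hypothesis back into the filter. Such iterative refinement is familiar from robust covariance estimation \cite{DKKLMS2}.

\section{Risk Minimization}
Logarithms are natural unless a base is shown, and all implied constants are absolute. We write $\TV(P,Q)=\frac12\|P-Q\|_1$, and $P_v$ for the marginal of $P$ on a set $v\subseteq[n]$. The risk of a hypothesis $q$ under the log loss is $\E_p[-\log q(x)]$. It exceeds the smallest possible risk by $KL(p,q)$.

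Let $\pi$ be a product distribution on $\{0,1\}^n$ with full support. It is uniform everywhere except in the application to Theorem \ref{labels}. We call a distribution $p$ \emph{monotone single-index} if
\[
p(x)=h(\langle w,x\rangle)\,\pi(x)
\]
for a nondecreasing $h\ge0$. We call $p$ \emph{$K$-dominated} if $p\le K\nu$ pointwise for some product distribution $\nu$, which need not be known.

We use Pinsker's inequality and the bound $\|\sqrt P-\sqrt Q\|_2^2\le\min(\|P-Q\|_1,KL(P,Q))$. Markov operators increase neither $\|P-Q\|_1$ nor $\|\sqrt P-\sqrt Q\|_2$. By subadditivity of entropy, if $\rho\le K\nu$ with $\nu$ a product distribution, then for disjoint sets $v$
\begin{equation}\label{subadd}
\sum_v KL(\rho_v,\nu_v)\le\log K.
\end{equation}
We also use Bernstein's inequality in Euclidean space \cite{Pinelis}. If the vectors $X_v$ are independent and centered, with $|X_v|\le2$ and $\sum_v\E|X_v|^2\le\sigma^2$, then
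\begin{equation}\label{bern}
\Pr\Big[\Big|\sum_vX_v\Big|\ge\tau\Big]\le2\exp\Big(-\frac{\tau^2}{2\sigma^2+4\tau/3}\Big).
\end{equation}

A \emph{system} is a partition of $[n]$ into $B$ \emph{blocks}, some possibly empty, together with a partition of $\{0,1\}^v$ into \emph{cells} for each block $v$. We identify a vector indexed by the cells of $v$ with a measure on $\{0,1\}^v$, by spreading the mass of each cell in proportion to $\pi_v$. Let $T_v$ be the Markov operator that resamples a point from $\pi_v$ inside its cell. Among the distributions that are proportional to $\pi_v$ on each cell, the risk for $p_v$ is minimized by
\[
Q_v=T_vp_v.
\]
Put $e_v=\|p_v-Q_v\|_1$ and $e=\sum_ve_v$. Our goal is a system with a single block, few cells and small $e$.

On the way we keep track of two kinds of error. A system is \emph{$(u,t)$-accurate} if there are functions $U_v$ on $\{0,1\}^v$, with $\pi_v$-mean zero on every cell, such that
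\[
\sum_v\E_{Q_v}U_v^2\le u^2,\qquad \sum_v\|p_v-Q_v-U_vQ_v\|_1\le t.
\]
By Cauchy--Schwarz this implies
\begin{equation}\label{eut}
e\le\sqrt B\,u+t.
\end{equation}

Let $m_v$ be a probability vector on the cells of $v$. We view $m=(m_v)$ and $Q=(Q_v)$ as vectors indexed by the cells $a$ of all blocks. We call $m$ a \emph{$\kappa$-estimate} if
\[
\Big|\sum_a\phi(a)\big(m(a)-Q(a)\big)\Big|\le\kappa
\quad\text{whenever}\quad \|\phi\|_\infty\le1,\ \ \sum_am(a)\phi(a)^2\le1.
\]

\begin{lemma}\label{dual}
If $m$ is a $\kappa$-estimate and $\kappa\le1$, then $m-Q=\sqrt m\,\Psi+V$ for some vectors with $\|\Psi\|_2+\|V\|_1\le\kappa$. Moreover $\|\sqrt m-\sqrt Q\|_2^2\le6\kappa$.
\end{lemma}
\begin{proof}
The vectors of the stated form make up a compact convex set whose support function is $\kappa\max(\|\sqrt m\,\phi\|_2,\|\phi\|_\infty)$. The first claim follows by separation. At each cell we have $(\sqrt m-\sqrt Q)^2\le\min(|m-Q|,(m-Q)^2/m)$. This is at most $2|V|$ if $|V|\ge|\sqrt m\,\Psi|$, and at most $4\Psi^2$ otherwise. Summing gives the second claim.
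\end{proof}

\section{Merging on a Random Tree}
Fix $0<\eta\le1/100$ and an initial system whose number of blocks $B_0\ge2$ is a power of two. Put
\[
\gamma=\eta/B_0,\qquad L=\log(K/\gamma).
\]
Throughout this section $p$ is monotone single-index.

\begin{algorithm}[h]
\SetAlgoLined
\textbf{Input:} a system with $B_0$ blocks, and a procedure that supplies estimates\;
\While{there is more than one block}{
\textbf{Join:} pair the blocks by a uniformly random perfect matching. Replace each pair by its union, whose cells are the products of two old cells\;
\textbf{Estimate:} obtain an estimate $m$ for the new system\;
\textbf{Merge:} in each block, merge all cells with $m(a)/\pi_v(a)<\gamma$. Group the other cells by the value of $\lfloor\log_{1+\gamma}(m(a)/\pi_v(a))\rfloor$ and merge each group\;
}
\textbf{Output:} the last estimate $m$, viewed as a distribution $q$ on $\{0,1\}^n$\;
\caption{Tree}
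\end{algorithm}

When $\pi$ is uniform, a block has $O((n+\log(1/\gamma))/\gamma)$ cells after merging. The sizes of the cells, and the cell containing a given point, are computed from the leaves upward. A uniform point of a cell is drawn from the root downward. Hence $q$ can be evaluated and sampled in polynomial time.

\begin{lemma}\label{join}
Apply a Join step to a system with $B$ blocks.
\begin{enumerate}
\item[(i)] The value of $e$ at most doubles.
\item[(ii)] Suppose that $p$ is $K$-dominated and the system is $(u,t)$-accurate with $u,t\le1$. Then the new system is $(u,t')$-accurate for a random $t'$ with
\[
\E\,t'\le\big(1+24\sqrt{L/B}\big)t+24\sqrt L\,u+8\eta.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a block $l$. Let $y,y'$ denote assignments to $l$ that lie in the same cell $c$, and let $z$ denote an assignment to all the other variables. Write $s_y,s_{y'},s_z$ for their contributions to $\langle w,x\rangle$. Put $H(y)=p_l(y)/\pi_l(y)$ and
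\[
\omega(y,y')=\frac{\pi_l(y)\pi_l(y')}{\pi_l(c)}\big(H(y)-H(y')\big).
\]
Then $\sum_{y'}\omega(y,y')=(p_l-Q_l)(y)$. Comparing $H(y)$ and $H(y')$ with their mean on the cell gives $\sum_{y,y'}|\omega(y,y')|\le2e_l$.

Since $h$ is monotone, the function $z\mapsto h(s_y+s_z)-h(s_{y'}+s_z)$ does not change sign. Its $\pi$-mean is $H(y)-H(y')$. So either it vanishes identically, or
\[
\rho^{y,y'}(z)=\frac{h(s_y+s_z)-h(s_{y'}+s_z)}{H(y)-H(y')}\,\pi(z)
\]
is a probability distribution. Letting $T_l$ act on the variables of $l$, we have
\begin{equation}\label{pivot}
\big((I-T_l)p\big)(y,z)=\sum_{y'}\omega(y,y')\,\rho^{y,y'}(z).
\end{equation}
In particular $\|(I-T_l)p\|_1\le2e_l$. If $l$ is paired with $r$, then $Q_{lr}=T_lT_rp_{lr}$ and
\begin{equation}\label{split}
p_{lr}-Q_{lr}=(I-T_l)p_{lr}+T_l(I-T_r)p_{lr}.
\end{equation}
This proves (i).

For (ii), put $A_l=(p_l-Q_l)/Q_l$, with $0/0=0$. Let $p^c$ be the law of $z$ under $p$ given $y\in c$. Since $Q_{lr}(y,\cdot)=Q_l(y)\,T_rp^c_r$, equation \eqref{pivot} gives
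\begin{equation}\label{defect}
d_{l,r}:=\|(I-T_l)p_{lr}-A_lQ_{lr}\|_1\le\sum_{y,y'}|\omega(y,y')|\,\big\|\rho^{y,y'}_r-T_rp^c_r\big\|_1.
\end{equation}
We show that the last distance is usually small when $r$ is a random block.

Let $p\le K\nu$. For $H(y)>H(y')$, discard the pairs $(y,y')$ and $(y',y)$ if $\pi_l(y)(H(y)-H(y'))<\gamma\nu_l(y)$. These pairs have total $|\omega|$-weight at most $2\gamma$. Also discard all pairs in cells with $p_l(c)<\gamma\nu_l(c)$. The pairs in a cell $c$ have weight at most $2p_l(c)$, so this removes at most $2\gamma$ more. For every remaining pair with $\omega\ne0$, each of $\rho^{y,y'}$, $p^c$ and the marginal of $p$ on $z$ is at most $K/\gamma$ times the marginal of $\nu$ on $z$. For the first of these, drop the smaller of the two values of $h$ in its numerator.

The partner $r$ of $l$ is uniform among the other $B-1$ blocks. By \eqref{subadd}, Pinsker's inequality and Cauchy--Schwarz, each of the three distributions $\rho$ above satisfies
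\[
\E_r\|\rho_r-\nu_r\|_1\le\sqrt{2L/(B-1)}\le2\sqrt{L/B}.
\]
Passing through $\nu_r$, $p_r$, $T_rp_r$ and $T_r\nu_r$, we get
\[
\|\rho^{y,y'}_r-T_rp^c_r\|_1\le\|\rho^{y,y'}_r-\nu_r\|_1+2\|p_r-\nu_r\|_1+e_r+\|p^c_r-\nu_r\|_1.
\]
By \eqref{eut}, $\E_re_r\le2\sqrt B/(B-1)\le4\sqrt{L/B}$. So the right side has mean at most $12\sqrt{L/B}$, and \eqref{defect} yields
\begin{equation}\label{meandefect}
\E_r\,d_{l,r}\le24\sqrt{L/B}\;e_l+8\gamma.
\end{equation}

For the joined block take $U_{lr}=U_l+U_r$, which has mean zero on every product cell. Under $Q_{lr}$, the two summands are independent and centered once the product cell is given. The marginals of $Q_{lr}$ are $Q_l$ and $Q_r$. Hence
\[
\E_{Q_{lr}}U_{lr}^2=\E_{Q_l}U_l^2+\E_{Q_r}U_r^2,
\]
and $u$ is unchanged. The operator $T_l$ fixes $A_rQ_{lr}$, so \eqref{split} gives
\[
\|p_{lr}-Q_{lr}-U_{lr}Q_{lr}\|_1\le d_{l,r}+d_{r,l}+\|(A_l-U_l)Q_l\|_1+\|(A_r-U_r)Q_r\|_1.
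\]
Summed over the pairs, the last two terms contribute at most $t$. Now apply \eqref{meandefect} and \eqref{eut}.
\end{proof}

\begin{lemma}\label{merge}
Apply a Merge step to a $(u,t)$-accurate system with $B$ blocks, using a $\kappa$-estimate with $\eta\le\kappa\le1$. The new system is $(u+\kappa,\ t+7u+19\kappa)$-accurate, and $e$ increases by at most $(\sqrt B+19)\kappa$.
\end{lemma}
\begin{proof}
Let $T$ resample inside the new cells, block by block, and let $Q'=TQ$. All norms and expectations below are summed over the blocks. The only property of the merging rule that we use is
\begin{equation}\label{flat}
\|m-Tm\|_1\le3\gamma B\le3\kappa.
\end{equation}
Indeed, in each block the cell of small ratios contributes at most $2\gamma$, and the other cells together contribute at most $\gamma$. Apply Lemma \ref{dual} and \eqref{flat} along the sequence $Q,m,Tm,Q'$. This gives
\[
\|\sqrt m-\sqrt{Q'}\|_2\le7,\qquad\|\sqrt Q-\sqrt{Q'}\|_2\le7.
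\]

Write $m-Q=\sqrt m\,\Psi+V$ as in Lemma \ref{dual}. Then
\[
Q-Q'=(I-T)m-(I-T)\big(V+(\sqrt m-\sqrt{Q'})\Psi\big)-(I-T)\big(\sqrt{Q'}\,\Psi\big).
\]
The first two terms have total $\ell_1$ norm at most $3\kappa+2(\kappa+7\kappa)=19\kappa$. The last term, with its sign, is $U'Q'$, where $U'$ is $-\Psi/\sqrt{Q'}$ minus its mean on each new cell. (Put $U'=0$ where $Q'=0$.) Thus $\E_{Q'}U'^2\le\kappa^2$. This proves the claim about $e$.

Next put $U''=\sqrt{Q/Q'}\,U$. The ratio $Q/Q'$ is constant on old cells, so $U''$ has mean zero on each of them. Also $\E_{Q'}U''^2=\E_QU^2\le u^2$, and
\[
\|UQ-U''Q'\|_1=\big\|U\sqrt Q\,(\sqrt Q-\sqrt{Q'})\big\|_1\le7u.
\]
Since $p_v-Q_v'=(p_v-Q_v)+(Q_v-Q_v')$, the functions $U'+U''$ give the stated accuracy.
\end{proof}

\begin{theorem}\label{tree}
Let $\eta\le\kappa\le1$. Suppose that the initial system is $(\kappa,\kappa)$-accurate and that every estimate is a $\kappa$-estimate, which may depend on the matchings drawn so far. Then the output of Tree always satisfies $\|q-p\|_1=O(B_0^{3/2}\kappa)$. If $p$ is $K$-dominated, then also
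\[
\E\|q-p\|_1=O(L^{7/2}\kappa).
\]
\end{theorem}
\begin{proof}
Suppose that a round begins with a $(u,t)$-accurate system of $B$ blocks. By Lemmas \ref{join}(i) and \ref{merge}, each remaining round replaces $e$ by at most $2e+(\sqrt B+19)\kappa$. For a single block, a $\kappa$-estimate has $\ell_1$ error at most $\kappa$. Hence
\begin{equation}\label{top}
\|q-p\|_1=O\big(B^{3/2}(u+\kappa)+Bt\big).
\end{equation}
Taking $B=B_0$ proves the first claim, and the second when $B_0\le2L$.

Otherwise let $B_*$ be the power of two in $[L,2L)$. There are $O(L)$ rounds, so $u=O(L\kappa)$ throughout. We may assume that this bound is at most $1$, since otherwise the claim is trivial. Put $\bar t=\min(t,1)$. By Lemmas \ref{join}(ii) and \ref{merge}, a round that begins with $B>B_*$ blocks satisfies
\[
\E[\bar t_{\rm new}\mid\text{past}]\le\big(1+24\sqrt{L/B}\big)\bar t+O(L^{3/2}\kappa).
\]
This is trivially true when $t>1$. The product of the factors $1+24\sqrt{L/B}$ over powers of two $B>B_*$ is bounded. So $\E\,\bar t=O(L^{5/2}\kappa)$ when $B_*$ blocks remain. Apply \eqref{top} with $B=B_*$ if $t\le1$, and use $\|q-p\|_1\le2\bar t$ if $t>1$.
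\end{proof}

\section{Filtering}
From now until Theorem \ref{labels}, $\pi$ is uniform, $n\ge2$, and $B_0$ is the least power of two with $B_0\ge n$. We start from the \emph{singleton system}. It has one block for each variable, padded with empty blocks, and its cells are single points. It is $(0,0)$-accurate.

An \emph{$\eta$-corrupted sample} from $p$ is obtained by drawing independent points from $p$ and letting an adversary, who sees them, replace at most an $\eta$ fraction. Let $D$ be its empirical distribution, and assume that $p$ is $K$-dominated. Put
\[
\zeta=(\eta/B_0)^4,\qquad J=\lceil8B_0^2/\eta\rceil.
\]

Given a system, let $a_v(x)$ be the cell of $x$ in block $v$, and let $Z(x)$ be the indicator vector of these cells. A \emph{quadratic set} is the set of $x$ satisfying a strict or weak quadratic inequality in $Z(x)$. Call the sample \emph{representative} if $|D(E)-p(E)|\le2\eta$ for every system that Tree can build and every intersection $E$ of at most $J+2$ quadratic sets. There are $2^{\poly(n,1/\eta)}$ such systems, and for each of them the sets $E$ have VC dimension $\poly(n,1/\eta)$. By the Vapnik--Chervonenkis theorem \cite{DL}, an $\eta$-corrupted sample of size $\poly(n,1/\eta,\log(1/\delta))$ is representative with probability $1-\delta$.

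For $\eta\le\alpha\le1/4$, an \emph{$\alpha$-reference} is an efficiently samplable distribution $q^\circ$ that is $e^{C_0L^2}$-dominated and has $\TV(q^\circ,p)\le\alpha$. Here $C_0$ is any fixed constant. When there is no reference we put $\alpha=1$.

\begin{lemma}\label{filter}
Given a representative sample, a system built by Tree, and an $\alpha$-reference or none, one can compute an $O(L^2\sqrt{\eta\alpha})$-estimate in polynomial time. The procedure is deterministic when there is no reference. Otherwise its failure probability can be made exponentially small.
\end{lemma}
\begin{proof}
We maintain a set $G$, initially the whole cube. It will always be an intersection of at most $J$ quadratic sets, with $p(G)\ge1-\eta$. Let $D'=D(\cdot\mid G)$, and let $m$ be the cell probabilities of $D'$. Since the sample is representative, $D(G)\ge1-3\eta$ and
\begin{equation}\label{close}
|D'(E)-p(E)|\le6\eta
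\end{equation}
for every intersection $E$ of two quadratic sets.

A \emph{test} assigns a vector $\phi(a)$ to each cell, with $|\phi(a)|\le1$ and $\sum_am(a)|\phi(a)|^2\le1$. Let $M$ be its Gram matrix, and put $\Phi(x)=\sum_v\phi(a_v(x))$. We write $\Var(\Phi)=\E|\Phi-\E\Phi|^2=\langle M,\mathrm{Cov}(Z)\rangle$.

\emph{Tails.} We claim that for some $R=O(L^2)$ with $R\ge1$, every test satisfies
\begin{equation}\label{tail}
\rho\big(|\Phi-\E_\rho\Phi|>R\big)\le\zeta\qquad\text{for }\rho\in\{p,q^\circ\}.
\end{equation}
Let $W(x)=\sum_v|\phi(a_v(x))|^2$. Then $\E_{D'}W\le1$, so Markov's inequality and \eqref{close} give $\rho(W\le2)\ge1/8$. Let $\nu$ be a product distribution with $\rho\le e^{O(L^2)}\nu$. Under $\nu$ the summands of $W$ are independent and lie in $[0,1]$. Therefore
\[
e^{-O(L^2)}\le\nu(W\le2)\le e^2\,\E_\nu e^{-W}\le e^{2-\E_\nu W/2},
\]
and $\E_\nu W=O(L^2)$. By \eqref{bern} and domination, $|\Phi-\E_\nu\Phi|=O(L^2)$ outside a set of $\rho$-measure $\zeta$. As $|\Phi|\le B_0$, we also get $|\E_\rho\Phi-\E_\nu\Phi|=O(L^2)$. This proves \eqref{tail}.

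If there is no reference, put $\Sigma=0$. Otherwise let $\Sigma$ estimate $\mathrm{Cov}_{q^\circ}(Z)$ by sampling, with total entrywise error at most $\eta$. In both cases every test satisfies
\begin{equation}\label{refvar}
|\langle M,\Sigma\rangle-\Var_p(\Phi)|=O(\alpha R^2).
\end{equation}
To see this, write a variance as $\frac12\E|\Phi(x)-\Phi(x')|^2$ for independent $x,x'$, and use \eqref{tail} to truncate the distance at $2R$.

Put $\mu=\E_p\Phi$, $F=\{|\Phi-\mu|>7R\}$ and $s=\E_{D'}[|\Phi-\mu|^2\mathbf 1_F]$. Integrating \eqref{close} over level sets and using \eqref{tail}, we get
\begin{equation}\label{second}
\E_{D'}|\Phi-\mu|^2=\Var_p(\Phi)+s\pm O(\eta R^2),\qquad D'(F)\le7\eta.
\end{equation}

\emph{The procedure.} Maximize $\Var_{D'}(\Phi)-\langle M,\Sigma\rangle$ over tests, to additive error $\eta$. This is a semidefinite program in $M$. If the value is at most $C_1\alpha R^2$, where $C_1$ is a large constant, output $m$. Otherwise find a sample point $x_0$ such that $D'(|\Phi-\Phi(x_0)|\le2R)>1/2$. Delete from $G$ all $x$ with $|\Phi(x)-\Phi(x_0)|>4R$, and repeat.

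We have $D'(|\Phi-\mu|\le R)>1/2$. So $x_0$ exists, and every choice has $|\Phi(x_0)-\mu|\le3R$. The deleted set therefore contains $F\cap G$ and has $p$-measure at most $\zeta$. When a deletion happens, \eqref{refvar} and \eqref{second} give $s\ge\alpha R^2\ge\eta$. So the deletion removes $D$-measure at least $\eta/(8B_0^2)$. There are thus at most $J$ deletions, and $p(G)\ge1-J\zeta\ge1-\eta$ as promised.

\emph{The output.} Consider a real-valued test at termination, and let
\[
b=\E_{D'}\Phi-\mu=\sum_a\phi(a)(m(a)-Q(a)).
\]
Use \eqref{close} and \eqref{tail} outside $F$, and Cauchy--Schwarz on $F$. This gives $|b|\le O(\eta R)+\sqrt{7\eta s}$. By \eqref{second},
\[
\Var_{D'}(\Phi)=\E_{D'}(\Phi-\mu)^2-b^2\ge\Var_p(\Phi)+(1-14\eta)s-O(\eta R^2).
\]
The stopping rule and \eqref{refvar} now give $s=O(\alpha R^2)$. Hence $|b|=O(R\sqrt{\eta\alpha})$.
\end{proof}

To turn a hypothesis into a reference we need an explicit dominating distribution.

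\begin{lemma}\label{explicit}
Let $m$ be a $1$-estimate for the singleton system. Let $\hat\nu$ be the product distribution with marginals $\hat\nu_i(a)=(1-1/n)m_i(a)+1/(2n)$. There is $K'=e^{O(L^2)}$, depending only on $L$, such that the set $\{x:p(x)>K'\hat\nu(x)\}$ has $p$-measure at most $\zeta$.
\end{lemma}
\begin{proof}
Let $p\le K\nu$. Passing through $m_i$ and $p_i$, and using Lemma \ref{dual} and \eqref{subadd}, we get
\[
S:=\sum_i\|\sqrt{\hat\nu_i}-\sqrt{\nu_i}\|_2^2=O(L).
\]
Put $\theta=1/\log(2n)\le1$. For $0\le r\le2n$,
\[
r^{1+\theta}-1-(1+\theta)(r-1)\le18(\sqrt r-1)^2.
\]
Indeed, the left side is at most $1$ for $r\le1/2$, at most $2(r-1)^2$ for $1/2\le r\le4$, and at most $3r$ for $r\ge4$. Apply this with $r=\nu_i/\hat\nu_i$, average over $\hat\nu_i$, and multiply over $i$. We obtain $\E_\nu(\nu/\hat\nu)^\theta\le e^{18S}$. By Markov's inequality, outside a set of $\nu$-measure $\zeta/K$,
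\[
\log(\nu/\hat\nu)\le\big(18S+\log(K/\zeta)\big)/\theta=O(L^2).
\]
The claim follows from $p\le K\nu$.
\end{proof}

\section{Boolean Functions and Main Result}
It remains to show that halfspaces are dominated, however few satisfying assignments they have.

\begin{lemma}\label{dom}
Every distribution of the form \eqref{model} is monotone single-index and $64n(n+1)$-dominated.
\end{lemma}
\begin{proof}
The first claim is immediate. For the second, change the sign of $w$ and complement variables as needed, so that $g$ is nondecreasing and $w\ge0$. The set of $K$-dominated distributions is closed, and only finitely many values of $g$ matter. So by approximation we may assume that $g$ is finite and smooth with $g'>0$.

Write $S(x)=\langle w,x\rangle$, and let $\nu^s$ be the product distribution proportional to $e^{-g'(s)S(x)}$. The sets
\[
\{s:\nu^s(S\le s)\ge1/2\},\qquad\{s:\nu^s(S\ge s)\ge1/2\}
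\]
are closed and nonempty, and they cover $\mathbb R$. Hence they have a common point $s$. Put $\lambda=g'(s)$, $\nu=\nu^s$ and $\psi(\tau)=e^{\lambda\tau-g(\tau)}$. Then $p/\nu=\psi(S)/\E_\nu\psi(S)$. Convexity gives $\psi\le\psi(s)$. Monotonicity gives $\psi\ge\psi(s)/(4n)$ on the interval $I=[s-\log(4n)/\lambda,\ s]$.

Call a variable \emph{heavy} if $\lambda w_i>\log(4n)$. Under $\nu$, all heavy variables are zero with probability at least $3/4$. Draw $x,x'$ independently from $\nu$. With probability at least $1/16$, both vanish on the heavy variables and $S(x)\le s\le S(x')$. In that case change $x$ into $x'$ one variable at a time, in a fixed order. The last point of this sequence with $S\le s$ has $S\in I$. Each of the $n+1$ points has unconditional law $\nu$, so $\nu(S\in I)\ge1/(16(n+1))$. Hence $\E_\nu\psi(S)\ge\psi(s)/(64n(n+1))$.
\end{proof}

Take $K=64n(n+1)$, so that $L=\Theta(\log(n/\eta))$. Let $A=C_2L^6$ for a large constant $C_2$.

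\begin{algorithm}[h]
\SetAlgoLined
\textbf{Input:} an $\eta$-corrupted sample\;
Run the filter of Lemma \ref{filter} on the singleton system with no reference, and form $\hat\nu$ as in Lemma \ref{explicit}\;
Let $q_1$ be the output of Tree, using the filter with no reference\;
\For{$j=1,\dots,k-1$, where $k=\lceil\log_2\log(1/\eta)\rceil$}{
Let $q_j^\circ$ be the distribution proportional to $\min(q_j,K'\hat\nu)$\;
Let $q_{j+1}$ be the output of Tree, using the filter with reference $q_j^\circ$ and $\alpha=2\alpha_j$, where $\alpha_j=(A^2\eta)^{1-2^{-j}}$\;
}
\textbf{Output:} $q_k$\;
\caption{Robust Learner}
\end{algorithm}

\begin{theorem}\label{main}
There is a constant $c>0$ with the following property. Let $p$ have the form \eqref{model}; in particular, $p$ may be uniform over the satisfying assignments of any satisfiable halfspace. Suppose that $\eta\log^{12}(n/\eta)\le c$. Given $\eta$ and an $\eta$-corrupted sample of size $\poly(n,1/\eta,\log(1/\delta))$, one can compute in polynomial time a distribution $q$, with an efficient sampler and evaluator, such that with probability at least $1-\delta$
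\[
\TV(p,q)=O\big(\eta\log^{12}(n/\eta)\big),\qquad KL(p,q)=O\big(\eta\log^{14}(n/\eta)\big).
\]
\end{theorem}
\begin{proof}
Fix a representative sample. Lemma \ref{dom} allows us to apply the results of the last two sections. We have $\alpha_0=1$ and $\alpha_{j+1}=A\sqrt{\eta\alpha_j}$. If $c$ is small, then $\eta\le\alpha_j\le1/8$ for $j\ge1$, and every estimate from Lemma \ref{filter} has $\kappa\le1$. In particular Lemma \ref{explicit} applies.

Suppose that $j\ge1$ and $\TV(q_j,p)\le\alpha_j$. The measure $\min(q_j,p,K'\hat\nu)$ has mass at least $1-\alpha_j-\zeta$, and it lies below both $p$ and $q_j^\circ$. Hence $\TV(q_j^\circ,p)\le2\alpha_j$ and $q_j^\circ\le2K'\hat\nu$. We can sample $q_j^\circ$ by rejection from $q_j$. So it is a $2\alpha_j$-reference, for a suitable $C_0$. Lemma \ref{filter} and Theorem \ref{tree} give
\[
\E\,\TV(q_{j+1},p)=O\big(L^{11/2}\sqrt{\eta\alpha_j}\big).
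\]
Here we make the total failure probability of the filter at most $\eta$, and in the analysis we replace a failed estimate by the true cell probabilities. The same bound holds for $j=0$, where there is no reference.

By Markov's inequality, $\TV(q_{j+1},p)\le\alpha_{j+1}$ except with probability $O(1/(C_2\sqrt L))$. There are $k=O(\log L)$ stages. So with probability at least $9/10$,
\[
\TV(q_k,p)\le\alpha_k\le3A^2\eta=O(\eta L^{12}).
\]
To raise the confidence, make $O(\log(1/\delta))$ independent runs on the same sample, discarding any run that gets stuck or exceeds its time bound. Estimate the pairwise variation distances to within $\alpha_k$, using the samplers and evaluators. Choose an output $q'$ whose estimated distance to the outputs of more than half of the runs is at most $3\alpha_k$. With the required probability it exists and has $\TV(q',p)\le5\alpha_k$.

Finally output $q=(1-\alpha_k)q'+\alpha_k\hat\nu$, which has $\TV(p,q)\le6\alpha_k$. By Lemma \ref{explicit}, $p/q\le K'/\alpha_k$ outside a set of $p$-measure $\zeta$. Everywhere $p/q\le(2n)^n/\alpha_k$. Since $r\log r\le(r-1)(1+\log r)$ for $r\ge1$,
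\[
KL(p,q)\le\TV(p,q)\Big(1+\log\frac{K'}{\alpha_k}\Big)+\zeta\log\frac{(2n)^n}{\alpha_k}=O(\eta L^{14}).
\]
\end{proof}

Theorem \ref{main} also gives an agnostic learner. Let the data come from an arbitrary distribution at variation distance $\mathrm{opt}$ from the class \eqref{model}. For $\eta>2\,\mathrm{opt}$, a large sample from it is $\eta$-corrupted with high probability, by coupling. Try $\eta=\epsilon,2\epsilon,4\epsilon,\dots$ and select among the outputs by a Scheff\'e tournament, which loses a constant factor and an additive $\epsilon$ \cite{DL}. The error is $O((\mathrm{opt}+\epsilon)\log^{12}(n/\epsilon))$ and the running time is $\poly(n,1/\epsilon)$.

Convexity of $g$ was used only in Lemma \ref{dom}. Without noise it is not needed.

\begin{theorem}\label{clean}
Every distribution on $\{0,1\}^n$ proportional to $h(\langle w,x\rangle)$, with $h\ge0$ monotone, can be learned from independent samples to variation distance $\epsilon$, with probability $1-\delta$, in time $\poly(n,1/\epsilon,\log(1/\delta))$.
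\end{theorem}
\begin{proof}
Run Tree from the singleton system, with $\kappa=\eta$ a small constant multiple of $\epsilon/n^{3/2}$. In each round let $m$ be the empirical cell frequencies of a fresh sample. There are polynomially many cells, so polynomially many points give $\|m-Q\|_1\le\kappa$. Apply the first bound of Theorem \ref{tree}.
\end{proof}

With labelled examples no filter is needed, and the tree can be made shallow. This removes the dependence of the error on $n$.

\begin{theorem}\label{labels}
Let $\pi$ be an unknown product distribution on $\{0,1\}^n$. Consider examples $(x,y)$ with $x\sim\pi$ and $y\in[0,1]$, and put $f(x)=\E[y\mid x]$. Suppose that $\E_\pi|f(x)-h(\langle w,x\rangle)|\le\eta\le1/100$ for some $w\in\mathbb R^n$ and some nondecreasing $h:\mathbb R\to[0,1]$. Given $\eta$, one can compute in time $\poly(n,1/\eta,\log(1/\delta))$ a function $\hat f$ such that with probability at least $1-\delta$
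\[
\E_\pi|\hat f(x)-h(\langle w,x\rangle)|=O\big(\eta\log^{9/2}(1/\eta)\big).
\]
\end{theorem}
\begin{proof}
Ignore variables that are almost surely constant. Replace $y$ and $h$ by $(1+y)/2$ and $(1+h)/2$, and undo this at the end. Put $H=h(\langle w,x\rangle)/\E_\pi h$ and $p=H\pi$. Then $\pi/2\le p\le2\pi$, so we may take $K=2$. Let $B_0$ be the least power of two above $4/\eta^2$. Thus $L=O(\log(1/\eta))$, and we may assume that $\eta L$ is below a small constant.

The function $\Delta=f/\E f-H$ has mean zero, $|\Delta|\le2$ and $\E|\Delta|=O(\eta)$. Let $\Phi=\sum_v\phi_v$ be a sum of functions of disjoint blocks, with $|\phi_v|\le1$ and $\sum_v\E_\pi\phi_v^2\le2$. By \eqref{bern}, $\Phi-\E\Phi$ has exponential tails. Splitting at a large constant multiple of $L$ gives
\begin{equation}\label{labelnoise}
|\E_\pi[\Delta\Phi]|=|\E_\pi[\Delta(\Phi-\E\Phi)]|=O(\eta L).
\end{equation}

\emph{Estimates.} In each round let $\hat f(a)\in[1/2,1]$ be the mean label in cell $a$ on a fresh sample, or $1$ if the cell is not seen. Let $m_v(a)$ be proportional to $\pi_v(a)\hat f(a)$. Then $m_v\ge\pi_v/2$. With polynomially many examples, $m$ is within $\eta$ in $\ell_1$ of the cell probabilities of $f\pi/\E f$. So by \eqref{labelnoise} it is an $O(\eta L)$-estimate. We merge cells according to $\lfloor\log_{1+\gamma}\hat f(a)\rfloor$. This ensures \eqref{flat} and requires no knowledge of $\pi$.

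\emph{The initial system.} Let $\beta_i=\E[f\mid x_i=1]-\E[f\mid x_i=0]$. Estimate it by a multiple $\hat\beta_i\in[-1,1]$ of $\eta/n$ with $\Var(x_i)(\hat\beta_i-\beta_i)^2\le\eta^2/n$. This takes polynomially many examples, since any value will do when $\Var(x_i)\le\eta^2/(4n)$. Assign the variables independently and uniformly to $B_0$ blocks. The cells of block $v$ are the $O(n^2/\eta)$ level sets of $\sum_{i\in v}\hat\beta_ix_i$.

Expand $H$ in the orthonormal multilinear basis of $\pi$. Then
\[
\frac{p_v}{\pi_v}=1+\sum_{i\in v}\Big(\frac{\beta_i(x_i-\E x_i)}{\E f}-\E[\Delta\mid x_i]\Big)+H_v^{\ge2},
\]
where $H_v^{\ge2}$ collects the terms of degree at least two whose variables all lie in $v$. A given such term lies within one block with probability at most $1/B_0$. So $\sum_v\E(H_v^{\ge2})^2\le100\eta^2$ with probability at least $0.99$.

Apply the separation argument of Lemma \ref{dual} to \eqref{labelnoise}, with singleton blocks and weights $\pi_i$. It gives $\E[\Delta\mid x_i]=\xi_i+\chi_i$ with $(\sum_i\E\xi_i^2)^{1/2}+\sum_i\E|\chi_i|=O(\eta L)$. We may center both parts, and then the $\xi_i$ are orthogonal. Therefore $p_v/\pi_v$ is a function of the cell plus $X_v+Y_v$, where
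\[
\sum_v\E_\pi X_v^2=O(\eta^2L^2),\qquad\sum_v\E_\pi|Y_v|=O(\eta L).
\]
After subtracting cell means from $X_v$ and $Y_v$, we have $p_v-Q_v=(X_v+Y_v)\pi_v$. The choice $U_v=X_v\pi_v/Q_v$ shows that the system is $(O(\eta L),O(\eta L))$-accurate.

By Theorem \ref{tree}, with probability at least $2/3$ the last estimate has $\|m-p\|_1=O(\eta L^{9/2})$. Its normalizing constant is $\E_\pi h\pm O(\eta)$. So the last function $\hat f$ has the stated error. The confidence is raised as in Theorem \ref{main}, using empirical $\ell_1$ distances between the outputs.
\end{proof}

In particular, rounding $\hat f$ at $1/2$ learns a halfspace with adversarial label noise $\eta$ to error $O(\eta\log^{9/2}(1/\eta))$ under every product distribution.

\section{Conclusion}
Halfspaces can be learned from satisfying assignments in polynomial time when the data fit the model only approximately. The error, in variation distance and in excess log loss, is within a polylogarithmic factor of the corruption rate. The same holds for all convex monotone models $e^{-g(\langle w,x\rangle)}$, a class that contains the halfspaces of \cite{DDS} and the monotone cases of the models proposed in \cite{PP}.

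Two limitations remain. The hypothesis is a tree of tables rather than a halfspace. Also, the bound in Theorem \ref{main} contains a power of $\log n$, so it does not cover constant noise rates. We do not know whether that factor can be removed, as it is for labelled examples in Theorem \ref{labels}.

\end{document}
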